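# SOLVING SEPARABLE CONVEX PROGRAMS IN NONNEGATIVE VARIABLES TO COMPONENTWISE ACCURACY IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract** Two partial proximal methods of multipliers are presented for minimizing a separable convex Lipschitz function of bounded nonnegative variables subject to $Ax\le b$, where the $m\times n$ matrix $A$ has entries of arbitrary sign. For a feasible problem, they return a point satisfying $Ax\le b+\epsilon|A|x+\zeta\mathbf 1$, whose objective value exceeds the optimum by at most an error of the same form. The first method is deterministic and takes $\tilde O(N/\epsilon)$ operations, where $N$ counts rows, columns and nonzero entries. The second is randomized and takes $\tilde O(N+(m+n)/\epsilon^2)$ operations with high probability. The magnitude of the data and $1/\zeta$ enter only through logarithms, and no constraint qualification or condition number is involved. Bounds of this kind were known for packing and covering problems. Our bounds concern total work in real arithmetic, not parallel time.

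## 1. Introduction

Methods of multipliers reduce a large structured convex program to a sequence of small subproblems. Rockafellar [21] added a proximal term in the primal variables. Ibaraki and Fukushima [14] omitted this term for a strongly convex group of variables, and computed that group directly from the multipliers. For separable problems, their subproblems are very cheap. Their theorems establish convergence under a regularity condition, but do not say how much work is needed or how the proximal parameter should be matched to the problem. These questions are difficult because the variables and multipliers may have widely different magnitudes that are not known in advance.

We study the problem

$$\begin{array}{ll}\text{minimize}& F(x)=\langle c,x\rangle+\displaystyle\sum_{k=1}^n g_k(x_k)\\ \text{subject to}& Ax\le b,\quad x\in X=[0,u_1]\times\cdots\times[0,u_n],\end{array}\tag{1.1}$$

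where $A$ is an arbitrary $m\times n$ matrix and $u_k>0$. An equation is entered as two inequalities. Throughout, we assume that a number $U\ge2$ is given with the following properties:

- The $u_k$ and the entries of $A$, $b$ and $c$ are at most $U$ in absolute value.
- Each $g_k:[0,u_k]\to[0,U]$ is convex and has Lipschitz constant at most $U$.

This is a fully separable form of the problem in [14], without strong convexity. It contains every linear program in bounded nonnegative variables.

Let $F^*$ be the optimal value, with $F^*=+\infty$ for an infeasible problem. Absolute values of vectors and matrices are taken entrywise, and $\mathbf 1$ is the vector of ones. For $\epsilon,\zeta\in(0,1]$, we call $x\in X$ an *$(\epsilon,\zeta)$-solution* if

$$Ax\le b+\epsilon|A|x+\zeta\mathbf 1,\tag{1.2}$$

$$F(x)\le F^*+\epsilon\Big(\langle|c|,x\rangle+\sum_k g_k(x_k)\Big)+\zeta.\tag{1.3}$$

Thus, apart from $\zeta$, the violation of each constraint is small relative to the terms of that same constraint at the computed point.

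Our aim is to show that such a point can always be computed with nearly linear work. Let $N$ be $m+n$ plus the number of nonzero entries of $A$, and put

$$L=\log\frac{NU}{\epsilon\zeta}.$$

An *operation* is an arithmetic operation or comparison on real numbers, an evaluation of some $g_k$, or the drawing of a uniform random number. The symbol $\tilde O$ hides powers of $L$. We give two methods, each of which finds an $(\epsilon,\zeta)$-solution or correctly reports infeasibility:

- a deterministic method that takes $O(NL^5/\epsilon)$ operations;
- a randomized method that, with probability at least $1-\zeta$, succeeds within $O(NL^3+(m+n)L^4/\epsilon^2)$ operations.

To our knowledge, no nearly linear bound for (1.2) was known for general sign patterns, even with $\epsilon$ fixed. Both methods update one component at a time, and we do not bound their parallel running time.

Section 2 reviews earlier bounds and reduces (1.1) to a system of inequalities. Section 3 describes the algorithms. Section 4 contains three basic propositions, from which the main theorems are derived in Section 5. Sections 6 and 7 treat multiple set constraints and traffic assignment.

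## 2. Preliminaries

Condition (1.2) is the inequality form of the componentwise backward error of Oettli and Prager [19]. It says that $\tilde Ax\le b+\zeta\mathbf 1$ for some matrix with $|\tilde A-A|\le\epsilon|A|$. In particular, zero entries of $A$ are not perturbed. The relative part of the condition is unaffected by positive scaling of rows and columns. Since $\zeta$ enters our bounds logarithmically, it can be taken very small.

For general matrices, first-order methods such as that of Nemirovski [18] bound the error in terms of norms of the data and of the domain. Sherman's method [22], applied after scaling, attains

$$Ax\le b+\epsilon|A|u$$

in $\tilde O(N/\epsilon)$ operations. Here the a priori bound $u$ stands where (1.2) has $x$. To deduce (1.2), one may need a tolerance as small as $\zeta/(nU^2)$. Interior point methods such as [9] reach these tolerances, but their known bounds for general sparse problems are far from linear in $N$.

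Relative accuracy has been studied extensively for packing and covering problems, beginning with Luby and Nisan [17]. In these problems the coefficients of each row have one sign, so the right-hand side reveals the scale of the row. For pure packing and covering, Koufogiannakis and Young [16] obtain $\tilde O(N+(m+n)/\epsilon^2)$. The bound $\tilde O(N/\epsilon)$ is attained by the randomized method of Allen-Zhu and Orecchia [1] and the deterministic parallel method of Diakonikolas and Kornowski [10]. For mixed packing and covering, Young [25] obtains $\tilde O(N/\epsilon^2)$; see also the randomized method in [6] and the width-dependent method in [3].

It is convenient to work with the system

$$Ax+Gg(x)\le b,\qquad x\in X,\tag{2.1}$$

where $G\ge0$ and $g(x)=(g_1(x_1),\dots,g_n(x_n))^T$. With superscripts $+$ and $-$ denoting positive and negative parts, put

$$P(x)=A^+x+Gg(x)+b^-,\qquad Q(x)=A^-x+b^+.$$

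Then (2.1) reads $P(x)\le Q(x)$. Whenever it is solvable, our algorithms return $x\in X$ with

$$P(x)\le(1+\epsilon)Q(x)+\zeta\mathbf 1.\tag{2.2}$$

This can be tested directly, and a failed test shows that (2.1) has no solution.

Inequality (2.2) implies $P_i-Q_i\le\epsilon\min\{P_i,Q_i\}+\zeta$. Since one of $b_i^+$ and $b_i^-$ is zero, it follows that

$$Ax+Gg(x)\le b+\epsilon(|A|x+Gg(x))+\zeta\mathbf 1.\tag{2.3}$$

To solve (1.1), append the row $F(x)\le\nu$ to $Ax\le b$ and use the tolerances $\epsilon$ and $\zeta/2$. Note that $|F|<2nU^2$ on $X$. If the test fails for $\nu=2nU^2$, then (1.1) is infeasible. Otherwise, bisect $[-2nU^2,2nU^2]$, keeping an upper endpoint at which the test has succeeded. The lower endpoint stays below $F^*$. Once the interval has length at most $\zeta/2$, (2.3) shows that the point found at its upper endpoint is an $(\epsilon,\zeta)$-solution.

This takes at most $2+\log_2(8nU^2/\zeta)=O(L)$ calls. In the analysis of a call, $m$, $N$, $U$ and $\zeta$ refer to (2.1), with the entries of $G$ included. This changes $N$ and $L$ only by constant factors.

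## 3. Algorithms

We first express (2.1) by homogeneous linear inequalities that depend on a parameter $y\in X$. Starting from a variable $\tau$, consider the relations

$$\tau_k=\tau,\qquad \xi_k=y_k\tau_k,\qquad \chi_k=g_k(y_k)\tau_k\qquad(k=1,\dots,n),$$

$$\pi=A^+\xi+G\chi+b^-\tau,\qquad \theta=A^-\xi+b^+\tau.$$

They form a *circuit*, that is, a list of variables $w_0=\tau,w_1,w_2,\dots$ with

$$w_j=\sum_{l<j}\beta_{jl}w_l\quad(j\ge1),\qquad\beta_{jl}\ge0.\tag{3.1}$$

Let $w(y)$ be the solution of (3.1) with $\tau=1$. Its components $\pi$ and $\theta$ equal $P(y)$ and $Q(y)$.

We use two versions of this circuit and write $D$ for the depth of the one in use.

- The *flat circuit* is the one just displayed. It has $O(m+n)$ variables and $O(N)$ coefficients, and we take $D=3$.
- The *sparse circuit* distributes each of $\tau$, $\xi_k$ and $\chi_k$ through a balanced binary tree of copies. It computes each $\pi_i$ and $\theta_i$ through a balanced binary tree of partial sums. It has $O(N)$ variables, each with at most two predecessors and two successors, and $D=O(\log N)$.

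Replace each relation (3.1) by two inequalities, except that for $\chi_k$ we retain only $g_k(y_k)\tau_k\le\chi_k$. Append $\pi\le\theta$, and write the resulting system as

$$H(y)w\le0.\tag{3.2}$$

If $x^*$ solves (2.1), then $H(x^*)w(x^*)\le0$.

The Lagrangian of (3.2) is $\langle p,H(y)w\rangle$, where $p\ge0$. Let $p_{k1}$, $p_{k2}$ and $p_{k3}$ be the multipliers of $y_k\tau_k\le\xi_k$, $\xi_k\le y_k\tau_k$ and $g_k(y_k)\tau_k\le\chi_k$. The Lagrangian depends on $y_k$ only through $\tau_k\varphi_k(y_k;p)$, where

$$\varphi_k(s;p)=(p_{k1}-p_{k2})s+p_{k3}g_k(s).$$

As in [14], the variable $y$ will have no proximal term. It will be determined by minimizing these univariate convex functions.

Let $z=(w,p)\in\mathbb R^d$. We fix

$$\delta=\frac{\epsilon}{10(2D+1)},\qquad E=3dnU^2,\qquad T=\frac{2400\Lambda^2E^2}{\zeta},$$

where $\Lambda$ is the least positive integer for which

$$e^{\Lambda/2}\ge\frac{2000\,dUT\Lambda^2}{\delta^2}.\tag{3.3}$$

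Then $\Lambda\ge4$ and $\Lambda=O(L)$. Define

$$H_\delta(y)=\frac{H^+(y)}{1+\delta}-\frac{H^-(y)}{1-\delta},\qquad K(y)=\begin{pmatrix}0&H_\delta(y)^T\\-H_\delta(y)&0\end{pmatrix}.$$

The matrix $K=K(y)$ is skew-symmetric, has no zero row, and has entries of absolute value at most $2U$. Moreover,

$$H_\delta+\delta|H_\delta|=H,\qquad -H_\delta+\delta|H_\delta|=\frac{1+\delta}{1-\delta}H^--\frac{1-\delta}{1+\delta}H^+.\tag{3.4}$$

Both algorithms generate piecewise constant functions $y(t)\in X$ and $\hat z(t)=(\hat w(t),\hat p(t))>0$ on $[0,T]$. The minimization in $y$ is subject to the approximation criterion

$$\varphi_k(y_k;\hat p)\le\min_{0\le s\le u_k}\varphi_k(s;\hat p)+\frac1{nT},\qquad k=1,\dots,n.\tag{3.5}$$

The output is the point $x\in X$ given by

$$x_k=\int_0^Ty_k\hat\tau_k\,dt\Big/\int_0^T\hat\tau_k\,dt,\tag{3.6}$$

where $\hat\tau_k$ is the $\tau_k$-component of $\hat w$.

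Each component of $z$ is stored as $z_i=\lambda_i/\mu_i$, with a *weight* $\lambda_i\ge1$ and a *scale* $\mu_i\ge1$. The number $1/\mu_i$ is the proximal parameter of that component. The weights are updated by polynomial approximations to the entropic proximal step [23]

$$\arg\min_{s\ge1}\{\Delta s+s\log(s/\lambda)-s\}=\max\{1,\lambda e^{-\Delta}\}.$$

The scale grows with the accumulated *activity* $(|K|z)_i$ of its row. A component is updated only when its row has received activity comparable to its scale. As a result, the number of updates depends on $T$ only through $\Lambda$.

The first algorithm uses the sparse circuit and the predictor

$$\hat z_i=z_i\left(1-\frac{(Kz)_i}{2(|K|z)_i}\right),\tag{3.7}$$

which satisfies $z/2\le\hat z\le3z/2$. We call it CPMOM$_1$, for componentwise proximal method of multipliers.

**Algorithm CPMOM$_1$**

**Step 0:** Put $\rho=\delta/(8\Lambda)$ and $t:=0$. For all $i$, set $\lambda_i:=\mu_i:=1$ and $\alpha_i:=\Delta_i:=0$.

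**Step 1:** Put $z_i:=\lambda_i/\mu_i$. Find $y\in X$ such that (3.5) holds when $\hat z$ is given by (3.7) with $K=K(y)$.

**Step 2:** Holding $z$, $y$ and $\h zat$ fixed, increase $t$ and let
$$\frac{d\alpha_i}{dt}=\frac{(|K|z)_i}{\mu_i},\qquad\frac{d\Delta_i}{dt}=\frac{(K\hat z)_i}{\mu_i},$$
until $t=T$ or some $\alpha_i$ equals $1/4$. If $t=T$, stop.

**Step 3:** For one index $i$ with $\alpha_i=1/4$, set
$$\lambda_i:=\max\{1,\lambda_i(1-\Delta_i+\Delta_i^2)\},\qquad\mu_i:=(1+\rho)\mu_i,\qquad\alpha_i:=\Delta_i:=0.$$
Return to Step 1.

The second algorithm uses the flat circuit. It has no predictor and samples single entries of $K$.

**Algorithm CPMOM$_2$**

**Step 0:** Put $\eta=\delta/6$, $J=\lceil11\Lambda/\eta^2\rceil$ and $t:=0$. For all $i$, set $\lambda_i:=\mu_i:=1$.

**Step 1:** Put $\hat z_i:=z_i:=\lambda_i/\mu_i$. Find $y\in X$ satisfying (3.5), and let $K=K(y)$.

**Step 2:** Put $f_{ij}=|K_{ij}|z_j/\mu_i$ and $h=\min\{T-t,\ \eta/\sum_{i,j}f_{ij}\}$. Holding $y$ and $\hat z$ fixed, increase $t$ by $h$. Draw at most one pair of indices, choosing $(i,j)$ with probability $hf_{ij}/\eta$.

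**Step 3:** If $(i,j)$ was drawn, set
$$\lambda_i:=\max\{1,\lambda_i(1-\eta\operatorname{sgn}K_{ij})\},$$
and double $\mu_i$ if the number of such updates of $\lambda_i$ is now a multiple of $J$. Stop if $t=T$, and otherwise return to Step 1.

Every iteration of CPMOM$_2$, except possibly the last, draws a pair.

## 4. Basic results

The first proposition allows steps of constant relative size in CPMOM$_1$, however uneven the components of $z$ are.

**Proposition 1** *Let $K$ be skew-symmetric with no zero row, let $z>0$, and define $\hat z$ by (3.7). Then*

$$\langle z,K\hat z\rangle\ge\frac14\sum_i\frac{z_i(K\hat z)_i^2}{(|K|z)_i}.\tag{4.1}$$

**Proof.** Write $a=|K|z$, $r=Kz$ and $v=K\hat z$. Use the inner product $\langle r,v\rangle_*=\sum_iz_ir_iv_i/a_i$ and its norm. Since $z_j-\hat z_j=z_jr_j/(2a_j)$, the Cauchy–Schwarz inequality gives

$$(r_i-v_i)^2\le\frac{a_i}4\sum_j|K_{ij}|\frac{z_jr_j^2}{a_j^2}.$$

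Multiply by $z_i/a_i$ and sum over $i$. The symmetry of $|K|$ yields $\|r-v\|_*^2\le\|r\|_*^2/4$. As $\langle\hat z,v\rangle=0$, we obtain

$$\langle z,v\rangle=\langle z-\hat z,v\rangle=\tfrac12\langle r,v\rangle_*=\tfrac14\big(\|r\|_*^2+\|v\|_*^2-\|r-v\|_*^2\big)\ge\tfrac14\|v\|_*^2.\qquad\square$$

In CPMOM$_1$, criterion (3.5) is implicit because $\hat p$ depends on $y$. It can nevertheless be met by a local computation.

**Proposition 2** *Suppose that $e^{-3\Lambda}\le z_i\le e^\Lambda$ for all $i$. In either algorithm, the $k$th condition in (3.5) depends only on $y_k$ and the six components $\tau_k,\xi_k,\chi_k,p_{k1},p_{k2},p_{k3}$ of $z$. A value $y_k$ satisfying it can be found in $O(\Lambda)$ operations.*

**Proof.** The rows of $K$ belonging to $p_{k1},p_{k2},p_{k3}$ act only on $\tau_k,\xi_k,\chi_k$, and depend only on $y_k$. This proves the first assertion.

Let $\varphi^s$ be the convex function $\varphi_k(\cdot\,;\hat p)$ obtained when $y_k=s$. In the three rows just mentioned, $(|K|z)_i\ge e^{-3\Lambda}/2$. Also, $(Kz)_i$ and $(|K|z)_i$ are $2Ue^\Lambda$-Lipschitz in $s$. Hence the three components of $\hat p$ are $4Ue^{5\Lambda}$-Lipschitz in $s$; in CPMOM$_2$ they are constant. With $B=e^{6\Lambda}$, it follows from (3.3) that $\varphi^s$ is $B$-Lipschitz and that $\varphi^s-\varphi^{s'}$ is $B|s-s'|$-Lipschitz.

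Divide $[0,u_k]$ into $e^{O(\Lambda)}$ equal intervals of length $h\le1/(BUnT)$. Call a grid point $s$ *rising* if $s=u_k$ or $\varphi^s(s+h)\ge\varphi^s(s)$. In $O(\Lambda)$ operations, bisection finds a rising point $s$ such that either $s=0$ or $s-h$ is not rising.

Let $r\in[0,u_k]$. There are three cases.

- If $r\ge s+h$, convexity gives $\varphi^s(s)\le\varphi^s(r)$.
- If $|r-s|\le h$, then $\varphi^s(s)-\varphi^s(r)\le Bh$.
- If $r\le s-h$, the secant slope of $\varphi^{s-h}$ on $[s-h,s]$ is negative. That of $\varphi^s$ is therefore at most $Bh$, and convexity gives $\varphi^s(s)-\varphi^s(r)\le BhU$.

Thus $y_k=s$ satisfies (3.5). □

For the functions generated by either algorithm, define

$$Z=\int_0^T\hat z\,dt,\qquad S=\int_0^TK(y)\hat z\,dt,\qquad M=\int_0^T|K(y)|\hat z\,dt.$$

The convergence proofs will establish

$$Z_i\,(7\Lambda+S_i+\delta M_i)\ge\frac T2,\qquad i=1,\dots,d.\tag{4.2}$$

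This is a quantitative analogue of Tucker's theorem [24] that every skew-symmetric $K$ admits $z\ge0$ with $Kz\ge0$ and $z+Kz>0$. We now show that it suffices.

**Proposition 3** *Suppose that piecewise constant functions $y(t)\in X$ and $\hat z(t)>0$ satisfy (3.5) and (4.2). If (2.1) is solvable, then the point (3.6) satisfies (2.2).*

**Proof.** In either circuit, there are at most $2n+1$ paths between two variables. The product of the coefficients on a path is at most $U^2$. Consequently, for every parameter $y\in X$, we have $\sum_jw_j(y)\le E$. For the same reason, the numbers defined by

$$E_0=0,\qquad E_j=1+\sum_{l<j}\beta_{jl}E_l$$

are at most $E$.

We first bound $Z_\tau$ from below. Let $x^*$ solve (2.1), and put $w^*=w(x^*)$. Since $\tau_k^*=1$, criterion (3.5) gives

$$\langle\hat p,H(y)w^*\rangle\le\langle\hat p,H(x^*)w^*\rangle+\frac1T\le\frac1T.$$

Put $V_i=7\Lambda+S_i+\delta M_i$, which is positive by (4.2). Summing over the components of $w$ and using the first identity in (3.4), we get

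$$V_\tau\le\sum_jw_j^*V_j=7\Lambda\sum_jw_j^*+\int_0^T\langle\hat p,H(y)w^*\rangle\,dt\le14\Lambda E.$$

Therefore (4.2) yields $Z_\tau\ge T/(28\Lambda E)$.

Next, let $\kappa=((1+\delta)/(1-\delta))^2$. The positivity of $V_i$ in the rows belonging to $p$, together with the second identity in (3.4), gives

$$\int_0^TH^+(y)\hat w\,dt\le\kappa\int_0^TH^-(y)\hat w\,dt+14\Lambda\mathbf 1.$$

By (3.6) and Jensen's inequality,

$$\int_0^Ty_k\hat\tau_k\,dt=x_kZ_{\tau_k},\qquad\int_0^Tg_k(y_k)\hat\tau_k\,dt\ge g_k(x_k)Z_{\tau_k}.$$

The functions $g_k$ occur only in $H^+$. Hence $W=Z_\tau^{-1}\int_0^T\hat w\,dt$ satisfies $W_\tau=1$ and

$$H^+(x)W\le\kappa H^-(x)W+\sigma\mathbf 1,\qquad\sigma=\frac{14\Lambda}{Z_\tau}\le\frac{392\Lambda^2E}{T}\le\frac{\zeta}{6E}.\tag{4.3}$$

It remains to follow these errors through the circuit with parameter $x$. Let $D_j$ be the depth of $w_j$. From (4.3) we have $\sum_l\beta_{jl}W_l\le\kappa W_j+\sigma$ for $j\ge1$, so induction gives

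$$w_j(x)\le\kappa^{D_j}(W_j+\sigma E_j).$$

For $\theta_i$ and the variables with $j\ge1$ from which it is computed, (4.3) also gives $W_j\le\kappa\sum_l\beta_{jl}W_l+\sigma$, because none of them is a $\chi_k$. For these variables, induction gives

$$W_j\le\kappa^{D_j}(w_j(x)+\sigma E_j).$$

Combining the two estimates with $W_{\pi_i}\le\kappa W_{\theta_i}+\sigma$, we obtain

$$P_i(x)\le\kappa^{2D+1}(Q_i(x)+3\sigma E).$$

Finally, $\kappa\le e^{5\delta}$, so $\kappa^{2D+1}\le e^{\epsilon/2}\le1+\epsilon\le2$. The bound on $\sigma$ now gives (2.2). □

## 5. Convergence

### 5.1. Convergence of algorithm CPMOM$_1$

The proof rests on two facts. The sum of the weights remains polynomially bounded, which limits the accumulated violation of row $i$ to $\Lambda\mu_i$. On the other hand, the scale $\mu_i$ grows only by a small fraction of the activity of that row.

**Proposition 4** *Algorithm CPMOM$_1$ is well defined and stops after at most $16\Lambda^2/\delta$ updates of each component. The hypothesis of Proposition 2 holds throughout, and (4.2) holds at termination.*

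**Proof.** Let

$$q_i=\int\frac{(K\hat z)_i^2}{\mu_i(|K|z)_i}\,dt,$$

where the integral starts at the last update of component $i$, or at zero if there has been none. The Cauchy–Schwarz inequality and (3.7) give

$$\Delta_i^2\le\alpha_iq_i\le\frac{q_i}4,\qquad|\Delta_i|\le\frac32\alpha_i\le\frac38.\tag{5.1}$$

Consider

$$\Phi=\sum_i\lambda_i\Big(1-\Delta_i+\frac{q_i}4\Big).$$

Initially $\Phi=d$, and (5.1) implies $\Phi\ge\frac34\sum_i\lambda_i$. During Step 2, Proposition 1 gives

$$\frac{d\Phi}{dt}=-\langle z,K\hat z\rangle+\frac14\sum_i\frac{z_i(K\hat z)_i^2}{(|K|z)_i}\le0.$$

Step 1 leaves $\Phi$ unchanged. By (5.1), Step 3 increases it by at most one.

Before each update of component $i$, its row has received new activity $\mu_i/4$. The update adds $\rho\mu_i$ to its scale. Hence

$$\mu_i\le1+4\rho\int_0^t(|K|z)_i\,dt'.\tag{5.2}$$

Suppose that at most $17d\Lambda^2/\delta$ updates have been made. By (3.3), we have so far had

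$$\sum_i\lambda_i\le\frac{24d\Lambda^2}{\delta}\le e^{\Lambda/2}.\tag{5.3}$$

Then (5.2) gives $\mu_i\le1+8\rho UTe^{\Lambda/2}\le e^\Lambda$. Thus Proposition 2 applies to the next execution of Step 1. Moreover, each component has been updated at most

$$\frac{\Lambda}{\log(1+\rho)}\le\frac{16\Lambda^2}{\delta}$$

times. One more update therefore preserves the supposition. By induction, these bounds hold throughout, and the algorithm stops.

To prove (4.2), let $S_i(t)=\int_0^t(K\hat z)_i\,dt'$ and consider

$$S_i(t)-\mu_i\Delta_i+\mu_i\log\lambda_i.\tag{5.4}$$

This quantity is initially zero and changes only when component $i$ is updated. Mark the updated values by primes. Since $1-\Delta+\Delta^2\ge e^{-\Delta}$ for $|\Delta|\le1$, and since $\lambda_i'\ge1$, we have

$$\mu_i'\log\lambda_i'\ge\mu_i\log\lambda_i'\ge\mu_i(\log\lambda_i-\Delta_i).$$

Thus (5.4) never decreases. At time $T$, (5.1) and (5.3) yield

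$$S_i\ge-(\Lambda/2+1)\mu_i\ge-(\Lambda-1)\mu_i.$$

From (5.2) and $z\le2\hat z$, we also obtain $\delta M_i\ge\Lambda(\mu_i-1)$. Therefore

$$\Lambda+S_i+\delta M_i\ge\mu_i.$$

The weights are at least one and the scales never decrease, so $Z_i\ge T/(2\mu_i)$. This proves (4.2). □

**Theorem 1** *Under the assumptions of Section 1, algorithm CPMOM$_1$ can be implemented in $O(NL^4/\epsilon)$ operations. Its output satisfies (2.2) whenever (2.1) is solvable. Consequently, $O(NL^5/\epsilon)$ deterministic operations suffice to find an $(\epsilon,\zeta)$-solution of (1.1) or to conclude correctly that (1.1) is infeasible.*

**Proof.** Correctness follows from Propositions 3 and 4. For the sparse circuit, $d=O(N)$ and $1/\delta=O(L/\epsilon)$. There are thus $O(NL^3/\epsilon)$ updates.

Every row of $K$ has $O(1)$ positions that can be nonzero. A change of $z_i$ requires recomputing at most one $y_k$, which takes $O(L)$ operations by Proposition 2. The other components of $y$ remain valid and are retained. Only $O(1)$ entries of $K$, $|K|z$, $\hat z$ and $K\hat z$ change.

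The quantities $\alpha_i$, $\Delta_i$ and the running integrals in (3.6) are piecewise linear in $t$. Store each by a time, its value at that time, and its slope. An update alters $O(1)$ of these records. The times at which the $\alpha_i$ will reach $1/4$ are kept in a heap, so Step 2 is performed by advancing directly to the earliest of them or to $T$.

Each update therefore costs $O(L)$ operations, and initialization costs $O(NL)$. The last assertion follows from the bisection in Section 2. □

### 5.2. Convergence of algorithm CPMOM$_2$

We use Ville's inequality: a nonnegative supermartingale with initial value $a$ ever reaches $b>0$ with probability at most $a/b$.

**Proposition 5** *With probability at least $1-2e^{-\Lambda/2}$, algorithm CPMOM$_2$ stops within $I=4d\Lambda J$ iterations, maintains $\sum_i\lambda_i\le e^\Lambda$ and $\mu_i\le2^{3\Lambda}$, and satisfies (4.2).*

**Proof.** Consider the first $I$ iterations, freezing the process if it stops earlier. In an iteration that draws $(i,j)$, put $\Delta_i=\eta\operatorname{sgn}K_{ij}$. Let all other components of $\Delta$ be zero, and let $\Delta=0$ if no pair is drawn. Writing $\mathbb E$ for expectation conditional on the past, we have

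$$\mathbb E\Delta_i=\frac{h(Kz)_i}{\mu_i},\qquad\mathbb E|\Delta_i|=\frac{h(|K|z)_i}{\mu_i},\qquad\Delta_i^2=\eta|\Delta_i|.\tag{5.5}$$

In particular, $\mathbb E\sum_i\lambda_i\Delta_i=h\langle z,Kz\rangle=0$. Taking the maximum in Step 3 adds at most one to the weights. Thus $\sum_i\lambda_i$, plus $I$ minus the number of completed iterations, is a nonnegative supermartingale. Its initial value is $d+I$, which is at most $e^{\Lambda/2}$ by (3.3) and $J\le400\Lambda/\delta^2$. Except with probability $e^{-\Lambda/2}$, we therefore have

$$\sum_i\lambda_i\le e^\Lambda\quad\text{throughout}.\tag{5.6}$$

Fix $i$ and $l\in\{0,\dots,3\Lambda\}$. The iterations that begin with $\mu_i=2^l$ form the $l$th *epoch* of component $i$. Let $\sum'$ denote summation over the part of this epoch completed so far, and put

$$s=\sum\nolimits'\mathbb E\Delta_i,\qquad a=\sum\nolimits'\mathbb E|\Delta_i|.$$

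The inequality $e^r\le1+r+r^2$ for $|r|\le1$ shows that

$$\exp\Big(\sum\nolimits'\Delta_i-s-\eta a\Big)\quad\text{and}\quad\exp\Big(\sum\nolimits'|\Delta_i|-2a\Big)$$

are supermartingales with initial value one. Hence, for all these $i$ and $l$ and at all times,

$$\sum\nolimits'\Delta_i\le s+\eta a+\Lambda,\qquad\sum\nolimits'|\Delta_i|\le2a+\Lambda,\tag{5.7}$$

except with probability $2d(3\Lambda+1)e^{-\Lambda}\le e^{-\Lambda/2}$. From now on, assume (5.6) and (5.7).

A complete epoch has $\sum'|\Delta_i|=\eta J$, and therefore $a\ge5\Lambda/\eta$. By (5.5), it contributes at least $2^l\cdot5\Lambda/\eta$ to the accumulated activity of row $i$. By (5.6), that activity is at most $2UTe^\Lambda<2^{3\Lambda}$. Thus epoch $3\Lambda$ is never completed. Each component receives fewer than $(3\Lambda+1)J$ updates, and the algorithm stops within $I$ iterations.

In each epoch, the inequality $\log(1-r)\ge-r-r^2$ for $|r|\le1/2$, together with $1\le\lambda_i\le e^\Lambda$, gives

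$$\Lambda\ge-\sum\nolimits'\Delta_i-\eta\sum\nolimits'|\Delta_i|.$$

With (5.7), this implies $s\ge-3\eta a-3\Lambda$. Multiply by $2^l$ and sum over the epochs that occurred. In terms of the final scale $\mu_i$, we obtain $S_i\ge-3\eta M_i-6\Lambda\mu_i$, or

$$S_i+\delta M_i\ge3\eta M_i-6\Lambda\mu_i.$$

If $\mu_i\ge2$, the last complete epoch gives $3\eta M_i\ge\frac{15}2\Lambda\mu_i$. If $\mu_i=1$, the right-hand side is at least $-6\Lambda$. In both cases, $7\Lambda+S_i+\delta M_i\ge\mu_i$. Since $Z_i\ge T/\mu_i$, (4.2) follows. □

**Theorem 2** *Under the assumptions of Section 1, combine algorithm CPMOM$_2$ with the bisection of Section 2. With probability at least $1-\zeta$, the resulting method stops after*

$$O\Big(NL^3+\frac{(m+n)L^4}{\epsilon^2}\Big)$$

*operations, and either returns an $(\epsilon,\zeta)$-solution of (1.1) or correctly reports infeasibility.*

**Proof.** The bisection makes at most $\log_2T\le\Lambda$ calls. The conclusions of Proposition 5 hold in all of them except with probability $2\Lambda e^{-\Lambda/2}\le1/T\le\zeta$. When they hold, Proposition 2 applies and Proposition 3 proves correctness.

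For each column $j$ of $K$, keep a binary tree of partial sums of $|K_{ij}|/\mu_i$. Keep another tree for the products of $z_j$ with the corresponding column totals. A pair can then be drawn in $O(\log d)$ operations.

An update of $\lambda_i$ changes one component of $z$, at most one $y_k$, and $O(1)$ entries of $K$. It costs $O(L)$ operations, with (3.6) maintained as in Theorem 1. Doubling $\mu_i$ costs a further $O(\log d)$ operations per entry of row $i$, and occurs at most $3\Lambda$ times.

For the flat circuit, $d=O(m+n)$ and $1/\delta=O(1/\epsilon)$. One call therefore costs $O(NL^2+(m+n)L^3/\epsilon^2)$ operations. Multiplying by the number of calls gives the result. □

## 6. Application to problems with multiple set constraints

Consider

$$\begin{array}{ll}\text{minimize}&F(x)=\sum_kg_k(x_k)\\ \text{subject to}&x\in X\cap C_1\cap\cdots\cap C_m,\end{array}\tag{6.1}$$

where $C_i=\{x\mid(Ax)_i\le b_i\}$ and the assumptions of Section 1 hold. If the half-spaces have a common point with a relative margin, then Theorem 1 gives exact feasibility. The point itself need not be known.

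**Corollary 1** *Suppose that some $\bar x\in X$ satisfies $(A+\epsilon|A|)\bar x\le b-\zeta\mathbf 1$. Then a feasible point of (6.1) with $F(x)\le(1+\epsilon)F(\bar x)+2\zeta$ can be found in $O(NL^5/\epsilon)$ deterministic operations.*

**Proof.** Apply Theorem 1 to $A'=A+\epsilon|A|$ and $b'=b-\zeta\mathbf 1$, with tolerances $\epsilon/2$ and $\zeta$. Since $|A'|\le2|A|$, (1.2) gives $Ax\le b$. Condition (1.3) gives $(1-\epsilon/2)F(x)\le F(\bar x)+\zeta$. □

When the coefficients of each row have one sign, the dependence on $U$ and $\zeta$ can be removed.

**Corollary 2** *Let $B,C\ge0$ have $N$ rows, columns and nonzero entries in total. If $Bx\le\mathbf 1$, $Cx\ge\mathbf 1$ has a nonnegative solution, then $O(N\epsilon^{-1}\log^4(N/\epsilon))$ deterministic operations suffice to find $x\ge0$ with $Bx\le(1+\epsilon)\mathbf 1$ and $Cx\ge(1-\epsilon)\mathbf 1$.*

**Proof.** Give each variable absent from $B$ a value large enough to satisfy the rows of $C$ containing it, and remove the variable and those rows. Scale the remaining $n$ variables so that each column of $B$ has largest entry one. All solutions now lie in $[0,1]^n$.

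Put $\epsilon'=\epsilon/3$ and remove the rows of $C$ having an entry at least $n/\epsilon'$. Apply the first part of Theorem 1 with $U=n/\epsilon'$ and both tolerances equal to $\epsilon'$. The output has $Bx\le(1+2\epsilon')\mathbf 1$ and covers each remaining row to at least $1-2\epsilon'$. Adding $\epsilon'/n$ to each variable satisfies the removed rows and increases $Bx$ by at most $\epsilon'\mathbf 1$. □

Diakonikolas and Kornowski [10] ask whether their work and depth bounds extend to mixed packing and covering. Corollary 2 gives the work bound only.

## 7. Application to traffic assignment problems

Let $(\mathcal N,\mathcal A)$ be an acyclic network without isolated nodes, in which every path has at most $h$ arcs. A time-expanded network is a typical example. Each commodity $k\in\mathcal K$ must send $d_k>0$ units from an origin $o_k$ to a different node reachable from it. The notation of this section is independent of that in Sections 3–5.

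The cost of a flow is $\sum_{j\in\mathcal A}g_j(y_j)$, where $y_j$ is the total flow on arc $j$. Let $F^*$ be the least cost, and suppose that $\bar d=\sum_kd_k\le U$. Assume that each $g_j$ is nonnegative, convex and nondecreasing on $[0,\infty)$, and is bounded by $U$ and $U$-Lipschitz on $[0,\bar d]$. Assume also that, for some $q\ge1$,

$$g_j(as)\le a^qg_j(s)\qquad(a\ge1,\ s\ge0).\tag{7.1}$$

Polynomials of degree at most $q$ with nonnegative coefficients satisfy (7.1).

**Corollary 3** *Under these assumptions, a flow that satisfies all demands and conservation equations exactly, and has cost at most $(1+\epsilon)F^*+\zeta$, can be found in*

$$O\Big(\frac{|\mathcal K||\mathcal A|hq}{\epsilon}\log^5\frac{|\mathcal K||\mathcal A|qU}{\epsilon\zeta}\Big)$$

*deterministic operations.*

**Proof.** For commodity $k$, retain only the part of the network reachable from $o_k$. Let $d_{kv}$ equal $d_k$ at its destination and zero elsewhere. Write $O(v)$ and $I(v)$ for the retained arcs leaving and entering $v$. Minimize $\sum_jg_j(y_j)$, with all variables in $[0,\bar d]$, subject to

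$$\sum_{j\in O(v)}x_{kj}+d_{kv}\le\sum_{j\in I(v)}x_{kj}\quad(v\ne o_k),\qquad\sum_kx_{kj}\le y_j.\tag{7.2}$$

This problem has size $O(|\mathcal K||\mathcal A|)$ and optimal value at most $F^*$. Apply Theorem 1 with

$$\epsilon'=\frac{\epsilon}{18hq},\qquad\zeta'=\frac{\zeta}{12U|\mathcal K||\mathcal N||\mathcal A|},$$

and put $\kappa=1+3\epsilon'$. Each left-hand side in (7.2) is then at most $\kappa$ times its right-hand side plus $2\zeta'$. Also, $\sum_jg_j(y_j)\le\kappa F^*+2\zeta'$.

For each commodity, send an additional $2\zeta'$ units from $o_k$ to every other retained node along a spanning arborescence. At every $v\ne o_k$, the inflow is now positive, and the outflow plus demand is at most $\kappa$ times the inflow.

Visit these nodes in reverse topological order. At each one, multiply the entering flows by the common factor that restores conservation. By induction, the factor at $v$ is at most $\kappa^{l+1}$, where $l\le h-1$ is the greatest length of a path starting at $v$. The resulting flow is feasible, and its total on arc $j$ is at most

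$$\min\{\bar d,\ \kappa^{h+1}y_j+4\kappa^h|\mathcal K||\mathcal N|\zeta'\}.$$

Since $\kappa^{q(h+1)+1}\le e^{\epsilon/2}\le1+\epsilon$, the Lipschitz bound and (7.1) show that its cost is at most

$$\kappa^{q(h+1)}(\kappa F^*+2\zeta')+8U|\mathcal K||\mathcal N||\mathcal A|\zeta'\le(1+\epsilon)F^*+\zeta.$$

The corrections take $O(|\mathcal K||\mathcal A|)$ operations. □

The correction works because the error at a node is small relative to the flow of the same commodity through that node. For concurrent and maximum multicommodity flow, Chen, Graur and Sidford [8] obtain $|\mathcal K||\mathcal A|^{1+o(1)}/\epsilon$ time on arbitrary directed networks with polynomially bounded data. Their bound has no factor $h$ and relies on almost-linear-time single-commodity solvers. The proof above uses the network structure only to form (7.2) and to correct its solution.

## 8. Concluding remarks

Separable convex Lipschitz programs in bounded nonnegative variables can be solved in the sense of (1.2) and (1.3) with nearly linear work, whatever the signs and the conditioning of the constraints. The proximal parameters require no estimate of the multipliers, because each is learned from the activity of its own row. As in the second algorithm of Ibaraki and Fukushima [14], the nonlinear variables are obtained by minimizing the Lagrangian without a proximal term. Strong convexity is unnecessary here, since Propositions 4 and 5 allow $K(y)$ to jump when $y$ changes.

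Several ingredients come from earlier work. Brown and von Neumann [4] used skew-symmetry to control a potential along a differential equation. Grigoriadis and Khachiyan [13] combined it with sampling and exponential weights. Sampling methods closer to CPMOM$_2$ appear in [16] for packing and covering, and in [5] for matrix games with normwise error. Regret bounds proportional to accumulated absolute loss are standard for multiplicative weights [2], and separate learning rates are used in [11]. Advancing until one row has changed by a prescribed amount follows Garg and Könemann [12]. The predictor belongs to the extragradient and predictor–corrector family [7, 15, 18], and the estimate in Proposition 1 is the one behind diagonal preconditioning [20]. The additional idea here is to give every primal and dual component its own growing scale and clock, and to prove (4.2) with $\tilde O(1/\epsilon)$ deterministic updates per component.

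Three limitations remain. First, the updates may form a long dependent chain, and we do not know whether (1.2) can be attained in $\tilde O(1/\epsilon)$ parallel rounds. Second, if a free variable is written as $x'-x''$, the error is measured against $x'+x''$ and not against $|x'-x''|$. Third, we have counted real operations and have not analyzed rounding errors.

## References

[1] Allen-Zhu, Z. and Orecchia, L.: "Nearly linear-time packing and covering LP solvers," *Mathematical Programming*, Vol. 175 (2019), 307–353.

[2] Arora, S., Hazan, E. and Kale, S.: "The multiplicative weights update method: a meta-algorithm and applications," *Theory of Computing*, Vol. 8 (2012), 121–164.

[3] Boob, D., Sawlani, S. and Wang, D.: "Faster width-dependent algorithm for mixed packing and covering LPs," arXiv:1909.12387 (2019).

[4] Brown, G.W. and von Neumann, J.: "Solutions of games by differential equations," in *Contributions to the Theory of Games I* (Princeton University Press, 1950), 73–79.

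[5] Carmon, Y., Jin, Y., Sidford, A. and Tian, K.: "Coordinate methods for matrix games," *Proceedings of FOCS* (2020).

[6] Chekuri, C. and Quanrud, K.: "Randomized MWU for positive LPs," *Proceedings of SODA* (2018).

[7] Chen, G. and Teboulle, M.: "A proximal-based decomposition method for convex minimization problems," *Mathematical Programming*, Vol. 64 (1994), 81–101.

[8] Chen, L., Graur, A. and Sidford, A.: "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373 (2025).

[9] Cohen, M.B., Lee, Y.T. and Song, Z.: "Solving linear programs in the current matrix multiplication time," *Journal of the ACM*, Vol. 68 (2021).

[10] Diakonikolas, J. and Kornowski, G.: "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805 (2026).

[11] Gaillard, P., Stoltz, G. and van Erven, T.: "A second-order bound with excess losses," *Proceedings of COLT* (2014), 176–196.

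[12] Garg, N. and Könemann, J.: "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM Journal on Computing*, Vol. 37 (2007), 630–652.

[13] Grigoriadis, M.D. and Khachiyan, L.G.: "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters*, Vol. 18 (1995), 53–58.

[14] Ibaraki, S. and Fukushima, M.: "Partial proximal method of multipliers for convex programming problems," *Journal of the Operations Research Society of Japan*, Vol. 39, No. 2 (1996).

[15] Korpelevich, G.M.: "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, Vol. 12 (1976), 747–756.

[16] Koufogiannakis, C. and Young, N.E.: "A nearly linear-time PTAS for explicit fractional packing and covering linear programs," *Algorithmica*, Vol. 70 (2014), 648–674.

[17] Luby, M. and Nisan, N.: "A parallel approximation algorithm for positive linear programming," *Proceedings of STOC* (1993), 448–457.

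[18] Nemirovski, A.: "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, Vol. 15 (2004), 229–251.

[19] Oettli, W. and Prager, W.: "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides," *Numerische Mathematik*, Vol. 6 (1964), 405–409.

[20] Pock, T. and Chambolle, A.: "Diagonal preconditioning for first order primal-dual algorithms in convex optimization," *Proceedings of ICCV* (2011), 1762–1769.

[21] Rockafellar, R.T.: "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research*, Vol. 1 (1976), 97–116.

[22] Sherman, J.: "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *Proceedings of STOC* (2017), 452–460.

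[23] Tseng, P. and Bertsekas, D.P.: "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, Vol. 60 (1993), 1–19.

[24] Tucker, A.W.: "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems* (Princeton University Press, 1956), 3–18.

[25] Young, N.E.: "Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs," arXiv:1407.3015 (2014).
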